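# A Rao–Blackwell Theorem for a Class of Nonconvex Losses in Absolutely Continuous Exponential Families, with Applications to Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

Consider an exponential family on $\mathbb R^p$ with Lebesgue densities and a cost that is affine in the natural parameter. Under continuity, injectivity and inf-compactness conditions in the action variable, we show that every randomized rule can be replaced by a nonrandomized rule whose cost is stochastically no larger at every parameter. One rule thus serves for all losses that increase with the cost, and neither these losses nor the action space need be convex. In particular, every estimator of a multivariate normal mean, with known covariance, can be replaced by a function of the sample mean whose Euclidean error is stochastically no larger. In the white noise model the result holds for compact action sets of finite Gaussian width, and fails for general compact action sets. We give applications to nonanticipative strategies and nonconvex stochastic programs with Gaussian observations.

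*AMS subject classification:* 62C07, 62C15, 62B05, 62H12.

*Key words and phrases:* Elimination of randomization, complete class, Rao–Blackwell theorem, stochastic domination, nonconvex loss.

## 1. INTRODUCTION

In this paper we prove a theorem on the elimination of randomization for multidimensional actions, infinitely many parameters and nonconvex losses. The question arises whenever data are reduced by sufficiency, because that reduction produces a *randomized* function of the sufficient statistic. Balder [1] identified the nonrandomized rules with the extreme points of a compact convex set of rules, and deduced that every prior has a nonrandomized admissible Bayes rule. This does not say whether a *given* rule can be matched, at all parameters at once, by a nonrandomized one.

There are three classical ways of achieving this.

- For convex losses on a convex action space one passes to the barycenter. This is the Rao–Blackwell theorem [4, 13, 21], and it is the device used in [1, Theorem 6].
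- For finitely many atomless distributions one has the theorem of Dvoretzky, Wald and Wolfowitz [9]; see also [2, 11].
- For a real parameter with monotone likelihood ratio and real actions, one rearranges the rule monotonically. This method, due to Karlin and Rubin [15] and to Brown, Cohen and Strawderman [5], works for all bowl-shaped losses.

Conditioning gives related results in multivariate families for tests [18], [17, Section S9] and for a real-valued estimand [20]. We know of no counterpart of the third method for a continuum of multidimensional actions, even for the normal mean.

Our main result, Theorem 5, is such a counterpart. Here is a special case. Let $Z_1,\dots,Z_n$ be a sample from $N_p(m,\Sigma)$, with $\Sigma$ known and nonsingular, and let $A\subset\mathbb R^p$ be closed. *For every $A$-valued estimator $e$, randomized or not, there is a Borel function $d:\mathbb R^p\to A$ such that*

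$$
P_m\big(|d(\bar Z)-m|>r\big)\leqslant P_m\big(|e-m|>r\big)\qquad\text{for all } m\in\mathbb R^p,\ r\geqslant0. \tag{1.1}
$$

*Unless $e$ is already a function of $\bar Z$, one can choose $d$ so that the two error distributions differ for every $m$ outside a hyperplane.*

Thus $d$ is as good as $e$ under every nondecreasing function of the Euclidean error, which is the comparison studied by Hwang [14]. If $e$ is sparse or integer-valued, $d$ can be taken to be so as well. The conditional expectation of $e$ has neither property in general.

The theorem covers every exponential family with Lebesgue densities and every cost $v(a)-\theta\cdot u(a)$, where $u,v$ are continuous, $u$ is injective, and the cost is inf-compact at one parameter. Mahalanobis distance with unknown covariance, Stein's loss and the estimation of a spiked principal subspace are included, at sample sizes for which the sufficient statistic has a density. It is an existence theorem: $d$ is obtained from an infinite-dimensional linear program, and it depends on the cost chosen.

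The proof has two ingredients. The first is an exchange of actions between two observations, in the spirit of [15]. The second is a volume argument showing that a randomized rule, after a preliminary improvement, always admits such an exchange. Here we borrow from optimal transport. Density bounds obtained through finitely supported approximations are used by Champion and De Pascale [7]. The observation that two branches of nearly full volume must overlap is used by Gigli [12] and by Cavalletti and Huesmann [6]. In those papers a single cost is minimized with both marginals fixed. In our problem the law of the action is free, and a continuum of risk inequalities has to be preserved.

Section 2 describes the model and gives examples. The main theorem is proved in Section 3 and applied to two stochastic optimization problems in Section 4. The appendix shows that the conclusion can fail in infinite dimensions, for atomless singular families, and for non-Euclidean norms.

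## 2. A MODEL WITH DIRECTIONALLY MONOTONE LIKELIHOOD RATIOS

Let the *sample space* $X$ be a separable Banach space, and let $\mu$ be a Borel measure on $X$ that is finite on bounded sets. On a first reading one may take Lebesgue measure on $\mathbb R^p$. Let $\{P_\theta\mid\theta\in\Theta\}$ be probability measures with real-valued Borel $\mu$-densities $f_\theta$. We suppose that all these densities are positive on one Borel set $X_0$ and vanish elsewhere. No structure is required of $\Theta$.

Let the *action space* $A$ be a metric space, $c:\Theta\times A\to\mathbb R$ a *cost*, and $u:A\to X$ a continuous injection. For $t>0$ put

$$
\Phi_t(x,a)=x+t\,u(a).
$$

We call $(x,a,y,b)\in(X_0\times A)^2$ *discordant* if $x\neq y$ and $\Phi_t(x,a)=\Phi_t(y,b)$ for some $t>0$. In that case $a\ne b$ and $t=\|y-x\|/\|u(a)-u(b)\|$. The discordant quadruples form a Borel set $D$. On the real line with $u(a)=a$, discordance means that the larger observation is paired with the smaller action.

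We make three assumptions.

**(H1)** Each $c(\theta,\cdot)$ is continuous. For some $\theta_0\in\Theta$ all sets $\{a\mid c(\theta_0,a)\leqslant r\}$ are compact. If $a\neq b$, then $c(\theta,a)\ne c(\theta,b)$ for some $\theta$.

**(H2)** Let $K\subset A$ be compact. Every Borel subset of $X_0$ of positive measure contains a Borel set $E$ of positive measure such that, for all sufficiently small $t>0$,

$$
\mu\big(C+t\,u(a)\big)\geqslant\tfrac34\,\mu(C)\qquad\text{for all } a\in K\text{ and all Borel } C\subset E. \tag{2.1}
$$

**(H3)** There are a Borel function $\kappa:D\to(0,\infty)$ and $\mu$-null sets $N_\theta$ such that

$$
\operatorname{sgn}\big(f_\theta(y)-\kappa(x,a,y,b)f_\theta(x)\big)=\operatorname{sgn}\big(c(\theta,b)-c(\theta,a)\big) \tag{2.2}
$$

for every $\theta$ and every $(x,a,y,b)\in D$ with $x,y\notin N_\theta$.

By (H1), $A$ is locally compact and $\sigma$-compact, hence Polish. Condition (H2) is automatic for Lebesgue measure. Condition (H3) says that moving the observation in the direction $u(a)-u(b)$ is evidence for exactly those parameters at which $a$ is better than $b$.

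A *rule* is a Borel transition probability $\delta$ from $X_0$ to $A$. Rules that agree $\mu$-a.e. are identified. A rule is *nonrandomized* if $\delta(x;\cdot)$ is a Dirac measure for a.e. $x$; it is then identified with a Borel function $d:X_0\to A$. We write $\delta'\succcurlyeq\delta$ if

$$
\int\delta'\big(x;\{c(\theta,\cdot)>r\}\big)\,P_\theta(dx)\leqslant\int\delta\big(x;\{c(\theta,\cdot)>r\}\big)\,P_\theta(dx)\qquad\text{for all }\theta\in\Theta,\ r\in\mathbb R. \tag{2.3}
$$

If in addition the inequality is strict at $\theta$ for some $r$, we say that $\delta'$ is *strictly better at* $\theta$. These notions do not change when $c(\theta,\cdot)$ is composed with a strictly increasing function, which may depend on $\theta$.

A rule $\delta$ is *universally admissible* if $\delta'\succcurlyeq\delta$ implies $\delta\succcurlyeq\delta'$. We say that $\delta$ *randomizes the cost at* $\theta$ if, for $x$ in a subset of $X_0$ of positive measure, $c(\theta,\cdot)$ is not $\delta(x;\cdot)$-a.s. constant.

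EXAMPLE 1. Let $\mu$ be Lebesgue measure on $X=\mathbb R^p$ and

$$
f_\theta(x)=h(x)\exp\big(\theta\cdot x-\psi(\theta)\big),\qquad c(\theta,a)=v(a)-\theta\cdot u(a). \tag{2.4}
$$

Suppose that $\Theta\subset\mathbb R^p$ lies in no hyperplane, that $v$ is continuous, and that some $c(\theta_0,\cdot)$ has compact sublevel sets. For $a\neq b$ the equation $c(\theta,a)=c(\theta,b)$ defines a hyperplane, so (H1) holds. On $D$ we have $y-x=t(u(a)-u(b))$, and therefore

$$
\frac{f_\theta(y)}{f_\theta(x)}=\kappa\,e^{t[c(\theta,b)-c(\theta,a)]},\qquad\text{where}\quad \kappa=\frac{h(y)}{h(x)}\,e^{t[v(a)-v(b)]}. \tag{2.5}
$$

This gives (H3). Since (2.3) persists when $\Theta$ is restricted, it will also hold in curved subfamilies.

EXAMPLE 2. The following normal problems are instances of Example 1. Covariances are nonsingular, and symmetric matrices carry the trace inner product.

(a) Observe $x\sim N_p(m,\Sigma)$ with $\Sigma$ known, so that $\theta=\Sigma^{-1}m$. Let $L$ be a $k\times p$ matrix of rank $k$ and let $A\subset\mathbb R^k$ be closed. With $u(a)=\Sigma L^{\mathsf T}a$ and $v(a)=\frac12|a|^2$, the cost is a strictly increasing function of $|a-Lm|$.

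(b) Observe $n\geqslant p+1$ independent vectors $Z_i\sim N_p(m,\Sigma)$, with both parameters unknown. The statistic $x=(\sum Z_i,\sum Z_iZ_i^{\mathsf T})$ has a Lebesgue density, and $\theta=(\Sigma^{-1}m,-\frac12\Sigma^{-1})$. For closed $A\subset\mathbb R^p$ take $u(a)=(a,aa^{\mathsf T})$ and $v=0$. The cost is a strictly increasing function of $(a-m)^{\mathsf T}\Sigma^{-1}(a-m)$. If $\Sigma=\sigma^2I$ with $\sigma$ unknown, then $n\geqslant2$ suffices: take $x=(\sum Z_i,\sum|Z_i|^2)$ and $u(a)=(a,|a|^2)$.

(c) Observe $n\geqslant p$ independent vectors $Z_i\sim N_p(0,\Sigma)$. Put $x=\sum Z_iZ_i^{\mathsf T}$, $\theta=-\frac12\Sigma^{-1}$ and $u(a)=2a$. If $A$ consists of the positive definite matrices and $v(a)=-\log\det a$, the cost is Stein's loss up to a function of $\Sigma$. If $A$ consists of the orthogonal projections of rank $k$ and $v=0$, the cost is $\operatorname{tr}(a\Sigma^{-1})$. In the spiked model $\Sigma=\sigma^2(I+\lambda\Pi)$, with $\lambda>0$ and $\Pi\in A$, this is a strictly increasing function of the Frobenius distance from $a$ to $\Pi$.

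The model is not confined to exponential families or to finite dimensions.

EXAMPLE 3. On $\mathbb R^p$ with Lebesgue measure let $f_\theta(x)=h(x)g_\theta(\theta\cdot x)$, where each $g_\theta$ is positive and strictly increasing and $\Theta$ spans $\mathbb R^p$. Let $A$ be compact and $c(\theta,a)=-\theta\cdot u(a)$. Then (H1)–(H3) hold with $\kappa=h(y)/h(x)$.

EXAMPLE 4. Let $\mu$ be Wiener measure on $X=C[0,1]$, and let $\Theta=L^2[0,1]$. Let $(\chi_i)$ be the Haar basis and $\theta_i$ the coefficients of $\theta$. Put $\langle\theta,x\rangle=\sum_i\theta_i\int\chi_i\,dx$ where the series converges, and $\langle\theta,x\rangle=0$ on the remaining null set $N_\theta$. The white noise model has densities

$$
f_\theta(x)=\exp\big(\langle\theta,x\rangle-\tfrac12\|\theta\|^2\big).
$$

Let $A\subset L^2[0,1]$ be compact and of *finite Gaussian width*. By this we mean that $w(x)=\sup_{a\in A_0}\langle a,x\rangle$ is $\mu$-integrable for a countable dense set $A_0\subset A$. By the Cauchy–Schwarz inequality this holds for every ellipsoid with square summable semiaxes, and so for Sobolev ellipsoids of smoothness greater than $\frac12$.

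Take $c(\theta,a)=\frac12\|a-\theta\|^2$ and $u(a)=\int_0^{\cdot}a(s)\,ds$. Then (H1) is clear, and (2.5) holds off $N_\theta$ with $h=1$ and $v(a)=\frac12\|a\|^2$. To verify (H2), let $E$ be the intersection of the given set with $\{w\leqslant M\}$, for $M$ large. Each $\langle a,\cdot\rangle$, $a\in A$, is an $L^2(\mu)$-limit of functions indexed by $A_0$, so it is at most $M$ a.e. on $E$. For Borel $C\subset E$ the Cameron–Martin formula gives

$$
\mu(C+t\,u(a))=\int_C e^{-t\langle a,x\rangle-t^2\|a\|^2/2}\,\mu(dx)\geqslant e^{-tM-t^2\|a\|^2/2}\,\mu(C).
$$

Since $A$ is bounded, (2.1) follows for small $t$.

## 3. COMPLETE CLASS RESULTS

Throughout this section (H1)–(H3) are in force. We shall modify rules on parts of the sample space, and begin with some notation for this.

For Borel $E\subset X_0$ and a Polish space $B$, let $S(E,B)$ be the set of transition probabilities from $E$ to $B$, modulo $\mu$-null sets. For $\gamma\in S(E,B)$ let $\bar\gamma$ be the measure $\mu(dx)\gamma(x;da)$ on $E\times B$. Let $\mathscr W$ be the class of bounded continuous nondecreasing functions on $\mathbb R$. For $\gamma\in S(E,A)$ and $W\in\mathscr W$ put

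$$
R(\theta,W,\gamma)=\int f_\theta(x)\,W(c(\theta,a))\,\bar\gamma(dx,da).
$$

For $\gamma,\gamma'\in S(E,A)$ we write $\gamma'\succcurlyeq\gamma$ if $R(\theta,W,\gamma')\leqslant R(\theta,W,\gamma)$ for all $\theta$ and all $W\in\mathscr W$. We then call $\gamma'$ strictly better at $\theta$ if the inequality at $\theta$ is strict for $W=\arctan$. For $E=X_0$ these are the notions of Section 2, by the usual description of the stochastic order.

The open sets $\{(a,b)\mid c(\theta,a)\ne c(\theta,b)\}$ cover the complement of the diagonal in the separable metric space $A\times A$. Hence we can fix $\theta_1,\theta_2,\dots$ such that any two distinct actions have different costs at some $\theta_j$. Define

$$
J(\gamma)=\sum_{j\geqslant1}2^{-j}R(\theta_j,\arctan,\gamma).
$$

If $\gamma'\succcurlyeq\gamma$, then $J(\gamma')\leqslant J(\gamma)$. The inequality is strict if $\gamma'$ is strictly better at some $\theta_j$.

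We use the following facts from [1, Theorem 1 and Example 1]. Let $K$ be a compact metric space. Give $S(E,K)$ the coarsest topology in which $\gamma\mapsto\int g\,d\bar\gamma$ is continuous for all $g\in L^1(E;C(K))$. Then $S(E,K)$ is compact and metrizable. Moreover, $\gamma\mapsto\int f_\theta(x)l(a)\,d\bar\gamma$ is lower semicontinuous for every bounded lower semicontinuous $l$ on $K$. In particular, $R(\theta,W,\cdot)$ and $J$ are continuous on $S(E,K)$ for compact $K\subset A$.

The first lemma describes the exchange of actions.

LEMMA 1. *Let $B\subset A$ be closed and $\gamma\in S(E,B)$. Let $\nu$ be a finite measure on $D$ whose $(x,a)$-marginal and $(y,b)$-marginal are absolutely continuous with respect to $\bar\gamma$. Then there is $\gamma'\in S(E,B)$ with $\gamma'\succcurlyeq\gamma$ that is strictly better at every $\theta$ for which $\nu\{c(\theta,a)\ne c(\theta,b)\}>0$.*

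*Proof.* Let $g_1,g_2$ be real-valued densities of the two marginals, and put

$$
d\nu'=\frac{d\nu}{2\,(1+\kappa)\,(1+g_1(x,a))\,(1+g_2(y,b))}.
$$

Then $\nu'$ is equivalent to $\nu$, and $\nu'$ and $\kappa\nu'$ are finite measures carried by $(E\times B)^2$. Indicate marginals by subscripts. Each of $(\kappa\nu')_{x,a}$ and $\nu'_{y,b}$ is at most $\frac12\bar\gamma$. Therefore

$$
\bar\gamma-(\kappa\nu')_{x,a}+(\kappa\nu')_{x,b}-\nu'_{y,b}+\nu'_{y,a}
$$

is a positive measure on $E\times B$. Its first marginal is the restriction of $\mu$ to $E$, so by disintegration it equals $\bar\gamma'$ for some $\gamma'\in S(E,B)$.

The functions $\kappa f_\theta(x)$ and $f_\theta(y)$ are $\nu'$-integrable, by the two marginal bounds. For $W\in\mathscr W$ we obtain

$$
R(\theta,W,\gamma)-R(\theta,W,\gamma')=\int\big[f_\theta(y)-\kappa f_\theta(x)\big]\big[W(c(\theta,b))-W(c(\theta,a))\big]\,d\nu'.
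$$

Since $x,y\notin N_\theta$ holds $\nu'$-a.e., the integrand is a.e. nonnegative by (2.2). For $W=\arctan$ it is positive a.e. on $\{c(\theta,a)\neq c(\theta,b)\}$. ∎

We say that $\theta$ *separates* two sets $K_1,K_2\subset A$ if $c(\theta,K_1)$ and $c(\theta,K_2)$ are disjoint.

LEMMA 2. *Let $B$ and $\gamma$ be as in Lemma 1, and let $K_1,K_2\subset B$ be disjoint compact sets. For $i=1,2$, let $\sigma_i\ll\bar\gamma$ be a finite measure carried by $E\times K_i$. Suppose that for some $t>0$ the images of $\sigma_1$ and $\sigma_2$ under $\Phi_t$ are not mutually singular. Then there is $\gamma'\in S(E,B)$ with $\gamma'\succcurlyeq\gamma$ that is strictly better at every $\theta$ separating $K_1$ and $K_2$.*

*Proof.* Let $\rho_i$ be the image of $\sigma_i$. Disintegrate $\sigma_i=\int\sigma_i^z\,\rho_i(dz)$, where for $\rho_i$-a.e. $z$ the probability measure $\sigma_i^z$ is carried by $(E\times K_i)\cap\Phi_t^{-1}\{z\}$. Put

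$$
\nu=\int\sigma_1^z\otimes\sigma_2^z\;(\rho_1\wedge\rho_2)(dz).
$$

This measure is nonzero, and its marginals are at most $\sigma_1$ and $\sigma_2$. For $\nu$-a.e. $(x,a,y,b)$ we have $a\in K_1$, $b\in K_2$ and $\Phi_t(x,a)=\Phi_t(y,b)$. As $u$ is injective, this forces $x\ne y$. So $\nu$ is carried by $D$, and Lemma 1 applies. ∎

For an arbitrary rule the images in Lemma 2 may be singular with respect to $\mu$, and then volume considerations say nothing about their overlap. The next lemma removes this obstacle.

LEMMA 3. *Let $E\subset X_0$ and $K\subset A$ be compact, and let $t>0$ satisfy (2.1). For every $\gamma\in S(E,K)$ there is $\gamma'\in S(E,K)$ such that $\gamma'\succcurlyeq\gamma$ and*

$$
\bar\gamma'\circ\Phi_t^{-1}\leqslant\tfrac43\,\mu. \tag{3.1}
$$

*Proof.* Suppose first that $K$ is finite. Let $\gamma'$ minimize $J$ over the nonempty compact set $\{\eta\in S(E,K)\mid\eta\succcurlyeq\gamma\}$. For $a\in K$ let $\rho_a$ be the image under $\Phi_t$ of the restriction of $\bar\gamma'$ to $E\times\{a\}$. By (2.1), for Borel $C\subset X$,

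$$
\rho_a(C)\leqslant\mu\big(E\cap(C-t\,u(a))\big)\leqslant\tfrac43\,\mu(C).
$$

If $a\ne b$, then $\rho_a$ and $\rho_b$ are mutually singular. Otherwise Lemma 2, applied to $\{a\}$ and $\{b\}$, would give an improvement of $\gamma'$ in $S(E,K)$ that is strict at some $\theta_j$, contradicting minimality. A finite sum of mutually singular measures, each at most $\frac43\mu$, is at most $\frac43\mu$. This proves (3.1).

For general $K$ choose Borel maps $q_n:K\to K$ with finite range that move no point by more than $1/n$. Let $\gamma_n(x;\cdot)$ be the image of $\gamma(x;\cdot)$ under $q_n$. Then $\gamma_n\to\gamma$ in $S(E,K)$ by dominated convergence. The finite case gives $\gamma_n'\succcurlyeq\gamma_n$ in $S(E,q_n(K))\subset S(E,K)$ satisfying (3.1). Along a subsequence, $\gamma_n'$ converges to some $\gamma'\in S(E,K)$. By continuity of each $R(\theta,W,\cdot)$ we have $\gamma'\succcurlyeq\gamma$.

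Let $\phi\geqslant0$ be bounded and continuous on $X$. Since $\mu(E)<\infty$, the function $\phi\circ\Phi_t$ belongs to $L^1(E;C(K))$. Hence, along the subsequence,

$$
\int\phi\circ\Phi_t\,d\bar\gamma'=\lim_n\int\phi\circ\Phi_t\,d\bar\gamma'_n\leqslant\tfrac43\int\phi\,d\mu .
$$

Monotone approximation gives (3.1) on open sets. Outer regularity of $\mu$ gives it on bounded Borel sets, and so on all Borel sets. ∎

PROPOSITION 4. *For every rule $\delta$ there is a rule $\delta^+\succcurlyeq\delta$ that is strictly better at every $\theta$ at which $\delta$ randomizes the cost.*

*Proof.* Call a pair of disjoint compact sets $K_1,K_2\subset A$ *active* if $\delta(x;K_1)\,\delta(x;K_2)>0$ on a subset of $X_0$ of positive measure. We first show that each active pair yields a rule $\delta'\succcurlyeq\delta$ that is strictly better at every $\theta$ separating the pair.

Put $K=K_1\cup K_2$. By (H2) and inner regularity, there are $\varepsilon>0$ and a compact set $E\subset X_0$ with $\mu(E)>0$ such that $\delta(x;K_i)\geqslant\varepsilon$ on $E$ for $i=1,2$, and such that (2.1) holds for all small $t$. The compact set $E_t=\Phi_t(E\times K)$ lies within distance $t\max_K\|u\|$ of $E$. The closed neighbourhoods of $E$ have finite measure and decrease to $E$. We can therefore fix $t>0$ such that (2.1) holds and

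$$
\mu(E_t)<\tfrac32\,\mu(E). \tag{3.2}
$$

Define $\gamma_i\in S(E,K_i)$ by

$$
\gamma_i(x;\cdot)=\delta(x;\cdot\cap K_i)\big/\delta(x;K_i).
$$

Apply Lemma 3 to $\gamma_1$ and $\gamma_2$ *separately*. This gives $\gamma_i'\succcurlyeq\gamma_i$ in $S(E,K_i)$ such that $\rho_i=\bar\gamma_i'\circ\Phi_t^{-1}\leqslant\frac43\mu$. Each $\rho_i$ has total mass $\mu(E)$ and is carried by $E_t$. If $\rho_1$ and $\rho_2$ were mutually singular, we would have

$$
2\mu(E)=(\rho_1+\rho_2)(E_t)\leqslant\tfrac43\,\mu(E_t)<2\mu(E)
$$

by (3.2). So they are not mutually singular.

Let $\tilde\delta=\delta$ outside $E$, and on $E$ let

$$
\tilde\delta=(\delta-\varepsilon\gamma_1-\varepsilon\gamma_2)+\varepsilon\gamma_1'+\varepsilon\gamma_2'.
$$

The term in parentheses is nonnegative, so $\tilde\delta$ is a rule and both measures $\bar\gamma_i'$ are absolutely continuous with respect to $\mu(dx)\tilde\delta(x;da)$. By linearity of $R$ we have $\tilde\delta\succcurlyeq\delta$. Lemma 2, applied to $\tilde\delta$ with $\sigma_i=\bar\gamma_i'$, now gives the required $\delta'$.

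Next let $\mathscr K$ be a countable family of compact sets containing a neighbourhood base at each point of $A$. Let $\delta^+$ be a countable convex combination, with positive weights, of the rules $\delta'$ belonging to the active pairs from $\mathscr K$. If there are no such pairs, put $\delta^+=\delta$. In either case $\delta^+\succcurlyeq\delta$.

Suppose that $\delta$ randomizes the cost at $\theta$. For $x$ in a set of positive measure, the support of $\delta(x;\cdot)$ contains two points with different costs at $\theta$. By continuity these points have neighbourhoods in $\mathscr K$ that $\theta$ separates, and both neighbourhoods have positive $\delta(x;\cdot)$-measure. Since $\mathscr K$ is countable, $\theta$ separates some active pair from $\mathscr K$. Hence $\delta^+$ is strictly better at $\theta$. ∎

We come to the main result.

THEOREM 5. *Assume* (H1)–(H3). *For every rule $\delta$ there is a nonrandomized rule $d$ with the following properties.*

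(i) *$d\succcurlyeq\delta$; that is, under every $P_\theta$ the cost of $d$ is stochastically no larger than the cost of $\delta$.*

(ii) *$d$ is strictly better at every $\theta$ at which $\delta$ randomizes the cost. There is such a $\theta$ unless $\delta$ is nonrandomized.*

(iii) *If $\delta'\succcurlyeq d$, then $\delta'=d$. In particular, $d$ is universally admissible.*

*Proof.* If a rule randomizes the cost at none of the $\theta_j$, then for a.e. $x$ every $c(\theta_j,\cdot)$ is constant on the support of its value at $x$. That support is then a single point. So a rule is either nonrandomized or randomizes the cost at some $\theta_j$. This proves the last sentence of (ii).

We claim that $J$ attains its minimum on the convex set

$$
F=\{\eta\in S(X_0,A)\mid\eta\succcurlyeq\delta^+\}.
$$

As in [1, Example 3], pass to the one-point compactification $\hat A=A\cup\{\infty\}$. For $W\in\mathscr W$, extend $W(c(\theta,\cdot))$ to $\infty$ by the value $\sup W$ if $\theta=\theta_0$ and by $\inf W$ otherwise. By (H1) these extensions are lower semicontinuous. Hence the extended functionals $R(\theta,W,\cdot)$ and $J$ are lower semicontinuous on $S(X_0,\hat A)$. It follows that

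$$
\hat F=\{\eta\in S(X_0,\hat A)\mid R(\theta,W,\eta)\leqslant R(\theta,W,\delta^+)\ \text{ for all }\theta\in\Theta,\ W\in\mathscr W\}
$$

is nonempty and compact. With $W_n(r)=\min(1,\max(r-n,0))$, every $\eta\in\hat F$ satisfies

$$
\int\eta(x;\{\infty\})\,P_{\theta_0}(dx)\leqslant R(\theta_0,W_n,\delta^+)\longrightarrow0\qquad(n\to\infty).
$$

Thus $\hat F=F$, and the claim follows.

Let $\eta$ be a minimizer. If $\eta$ randomized the cost at some $\theta_j$, Proposition 4 would give $\eta^+\in F$ with $J(\eta^+)<J(\eta)$. So every minimizer is nonrandomized. The average of two minimizers is again a minimizer, hence nonrandomized, and so the two coincide. Call the unique minimizer $d$.

Since $d\succcurlyeq\delta^+\succcurlyeq\delta$, Proposition 4 gives (i) and (ii). If $\delta'\succcurlyeq d$, then $\delta'\in F$ and $J(\delta')\leqslant J(d)$, so $\delta'=d$. ∎

The rules so obtained are monotone in a weak sense. To show this we use the following consequence of Kellerer's duality theorem [16]; see also [3, Proposition 2.1]. Let $P$ be a probability measure on a Polish space $X$ and let $M\subset X\times X$ be Borel. Then either $M$ has positive measure under some probability measure with both marginals $P$, or $M\subset(N\times X)\cup(X\times N)$ for some $P$-null set $N$.

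THEOREM 6. *Assume* (H1)–(H3). *Every universally admissible rule is a nonrandomized rule $d$. There is a null set outside which the maps $x\mapsto x+t\,u(d(x))$, $t>0$, are all injective on $X_0$.*

*Proof.* The first assertion follows from Theorem 5(i) and (ii). Put

$$
M=\{(x,y)\in X_0^2\mid(x,d(x),y,d(y))\in D\}.
$$

Suppose that some probability measure with both marginals $P_{\theta_0}$ charges $M$. Restrict it to $M$ and take its image under $(x,y)\mapsto(x,d(x),y,d(y))$. This is a nonzero measure $\nu$ to which Lemma 1 applies. Since $a\ne b$ on $D$, we obtain an improvement of $d$ that is strict at some $\theta_j$, a contradiction. So the second alternative above holds, and this is the assertion. ∎

*Remark 1.* On the real line with $u(a)=a$, Theorem 6 says that $d$ is nondecreasing off a null set, as in [5, 15]. In higher dimensions the injectivity of $x+t\,d(x)$ is familiar from monotone operators [19], but it is weaker than monotonicity, and there is no analogue of Helly's theorem for it. For example, the maps $d_n(x_1,x_2)=(\operatorname{sgn}\sin nx_2,\,0)$ all have this property and converge weakly to a coin toss. Thus Theorem 5 does not follow from the case of finitely many actions by simply taking limits. What survives the limit is the linear inequality (3.1).

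We can now state the Rao–Blackwell form of the theorem. Let the data, including any auxiliary randomization, have laws $Q_\theta\ll Q_{\theta_0}$. Let $T$ be an $X$-valued statistic with laws $P_\theta$ that is sufficient, in the sense that each $dQ_\theta/dQ_{\theta_0}$ is a function of $T$.

COROLLARY 7. *Assume* (H1)–(H3), *and let $e$ be an $A$-valued estimator. There is a Borel function $d$ such that*

$$
E_\theta\,W\big(c(\theta,d(T))\big)\leqslant E_\theta\,W\big(c(\theta,e)\big) \tag{3.3}
$$

*for every $\theta$ and every nondecreasing $W:\mathbb R\to[0,\infty]$.*

*If $e$ is not a.s. a function of $T$, then for some $\theta$ the inequality is strict whenever $W$ is strictly increasing on $c(\theta,A)$ and the right side is finite. In Example 1 this holds for every $\theta$ outside a hyperplane.*

*Proof.* Let $\delta$ be a regular conditional distribution of $e$ given $T$ under $Q_{\theta_0}$. As $dQ_\theta/dQ_{\theta_0}$ is a function of $T$, the law of $(T,e)$ under $Q_\theta$ is $P_\theta(dx)\,\delta(x;da)$. Take $d$ from Theorem 5. The quantile coupling of the two stochastically ordered costs gives (3.3). It also gives strict inequality, for $W$ as stated, at each $\theta$ where $d$ is strictly better. If $e$ is not a.s. a function of $T$, then $\delta$ is not nonrandomized, so such a $\theta$ exists.

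For the last assertion let $\zeta=\int\delta(x;\cdot)\otimes\delta(x;\cdot)\,P_{\theta_0}(dx)$. The support of $\zeta$ contains a pair $(a_0,b_0)$ with $a_0\neq b_0$. If $\delta$ does not randomize the cost at $\theta$, then $c(\theta,a)=c(\theta,b)$ holds $\zeta$-a.e., and by continuity it holds at $(a_0,b_0)$. In Example 1 this confines $\theta$ to a hyperplane. ∎

With Example 2(a) this proves (1.1). More generally, for every nonnegative loss $W_\theta(c(\theta,a))$ with $W_\theta$ nondecreasing, the nonrandomized functions of $T$ form an essentially complete class. If each $W_\theta$ is strictly increasing, every admissible estimator with finite risk is such a function.

## 4. TWO APPLICATIONS TO STOCHASTIC OPTIMIZATION

Balder [1, Theorem 5] proved that admissible nonanticipative strategies exist when the law of the observed process is an unknown member of a dominated family. For Brownian motion with unknown drift and costs of the form (2.4), we can show that neither randomization nor memory is needed.

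Let $(Y_s)_{0\leqslant s\leqslant1}$ be a standard $p$-dimensional Brownian motion with respect to a filtration $(\mathscr F_s)$ and a measure $Q_0$. The filtration may be larger than that of $Y$, which allows for randomization. For $m\in\mathbb R^p$ put $dQ_m=\exp(m\cdot Y_1-\frac12|m|^2)\,dQ_0$, so that $Y$ has drift $m$ under $Q_m$. Let $A$ be a compact metric space and $c(m,a)=v(a)-m\cdot u(a)$, with $v$ continuous and $u:A\to\mathbb R^p$ continuous and injective. A *strategy* is a progressively measurable $A$-valued process. As in [1], it does not influence $Y$.

THEOREM 8. *For every strategy $\pi$ there is a Borel function $d:(0,1)\times\mathbb R^p\to A$ such that*

$$
E_m\int_0^1W\big(s,c(m,d(s,Y_s))\big)\,ds\leqslant E_m\int_0^1W\big(s,c(m,\pi_s)\big)\,ds
$$

*for every $m\in\mathbb R^p$ and every nonnegative Borel function $W$ that is nondecreasing in its second argument.*

*Proof.* Take Lebesgue measure on $X=\mathbb R^{1+p}$, and $X_0=(0,1)\times\mathbb R^p$. Let $\Theta$ consist of the pairs $(m,g)$, where $g$ is a strictly positive Borel probability density on $(0,1)$. Put

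$$
f_{(m,g)}(s,y)=g(s)\,(2\pi s)^{-p/2}\exp\big(-|y-sm|^2/2s\big).
$$

Use the cost $c(m,a)$ and the injection $a\mapsto(0,u(a))$. Conditions (H1) and (H2) are clear. The two observations in a discordant quadruple have the same time coordinate. So (2.5) holds with $h(s,y)=\exp(-|y|^2/2s)$, which gives (H3).

Let $\delta$ be the conditional distribution of $\pi_s$ given $(s,Y_s)$ under $ds\otimes Q_0$. On $\mathscr F_s$ the density of $Q_m$ with respect to $Q_0$ is $\exp(m\cdot Y_s-\frac12s|m|^2)$. Hence the law of $(s,Y_s,\pi_s)$ under $g(s)\,ds\otimes Q_m$ is $P_{(m,g)}\otimes\delta$. By Theorem 5 there is a $d$ such that

$$
\int_0^1g(s)\Big[Q_m\big(c(m,\pi_s)>r\big)-Q_m\big(c(m,d(s,Y_s))>r\big)\Big]\,ds\geqslant0
$$

for all $m$, $g$ and $r$. Fix $m$. Since $g$ is arbitrary, for a.e. $s$ the bracket is nonnegative for all rational $r$, and by right continuity for all $r$. Apply this stochastic ordering to $W(s,\cdot)$ and integrate over $s$. ∎

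The second application concerns the program of minimizing

$$
c(m,a)=m\cdot a+v(a),\qquad a\in A.
$$

Here $A\subset\mathbb R^p$ is any nonempty compact set, for instance one defined by integrality constraints. The function $v$ is known and continuous, for instance an expected recourse cost. The mean price vector $m$ is unknown, and we observe a sample $Z_1,\dots,Z_n$ from $N_p(m,\Sigma)$ with $\Sigma$ known and nonsingular.

The barycenter argument of [1, Theorem 6] is not available here, since a barycenter need not be feasible. Without data, randomized decisions can be strictly preferable under distributional ambiguity [8]. In the present problem one Gaussian observation, however noisy, removes that advantage.

THEOREM 9. (i) *For every $A$-valued policy $e$ based on the sample and on independent randomization, there is a Borel function $d:\mathbb R^p\to A$ such that $c(m,d(\bar Z))$ is stochastically no larger than $c(m,e)$ for every $m$.*

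(ii) *Let $M\subset\mathbb R^p$ be nonempty. For $m\in M$ let $W_m$ be bounded, nondecreasing and lower semicontinuous, and put $R_m(d)=E_mW_m(c(m,d(\bar Z)))$. Then*

$$
\min_d\ \sup_{m\in M}R_m(d)=\sup_\tau\ \min_d\int R_m(d)\,\tau(dm),
$$

*where $d$ ranges over the nonrandomized rules and $\tau$ over the finitely supported probability measures on $M$. All the minima are attained.*

*Proof.* Apply Example 1 to $x=\bar Z$, with $\theta=n\Sigma^{-1}m$ and $u(a)=-\Sigma a/n$. Corollary 7 gives (i).

For (ii) we use Fan's minimax theorem [10] in the following form. If a real function on a product of two convex sets is affine in each variable, and is lower semicontinuous in the first variable, which ranges over a compact set, then its min-sup equals its sup-min. Applied to $(\delta,\tau)\mapsto\int R_m(\delta)\,\tau(dm)$, with $\delta\in S(\mathbb R^p,A)$, this gives the identity for randomized rules. The minima are attained by lower semicontinuity. By Theorem 5, each minimizer can be replaced by a nonrandomized one. ∎

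For example, $R_m(d)$ may be the probability that the decision misses the optimal value by more than a given tolerance.

## APPENDIX: THREE COUNTEREXAMPLES

Inequality (1.1) holds in every finite dimension. We show that it fails in the Gaussian sequence model, where one observes independent variables $x_j\sim N(\theta_j,1)$, $j\geqslant1$, with $\theta\in\ell^2$. This model is Example 4 written in coordinates. So the width condition there, and hence (H2) in Theorem 5, cannot be omitted.

THEOREM. *In the Gaussian sequence model there is a randomized estimator $\delta$, with values in a compact convex subset of $\ell^2$, such that no Borel function $d:\mathbb R^{\mathbb N}\to\ell^2$ satisfies $d\succcurlyeq\delta$ for the cost $\|a-\theta\|$.*

*Proof.* Let $M^{(N)}$ be the maximum of $N$ independent standard normal variables, and $b_N=(2\log N)^{1/2}$. It is classical that $M^{(N)}-b_N\to0$ in probability. For $s\geqslant0$ we also have

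$$
P(M^{(N)}>b_N+s)\leqslant Ne^{-(b_N+s)^2/2}\leqslant e^{-s^2/2}.
$$

Hence for fixed $\tau>0$ the variables $\exp\big(\tau(M^{(N)}-b_N)\big)$ are bounded in $L^2$ and converge to $1$ in $L^1$.

Put $\lambda_k=2^{-k}$ and $\tau_k=6/\lambda_k$ for $k\geqslant1$. By the preceding paragraph we can divide the indices into consecutive finite blocks $I_1,I_2,\dots$ so long that $M_k=\max_{j\in I_k}x_j$ satisfies

$$
E_0\left|\frac{e^{\tau_kM_k}}{E_0\,e^{\tau_kM_k}}-1\right|\leqslant\frac1k. \tag{A1}
$$

Let $j_k(x)$ be the first index in $I_k$ at which $M_k$ is attained, and let $(e_j)$ be the standard basis of $\ell^2$. The estimator $\delta$ tosses a fair coin between

$$
\sum_{k\text{ odd}}\lambda_ke_{j_k(x)}\qquad\text{and}\qquad\sum_{k\text{ even}}\lambda_ke_{j_k(x)}.
$$

Let $C$ be the set of $a\in\ell^2$ with nonnegative coordinates such that, for some $s(a)\in[0,1]$,

$$
\sum_{j\in I_k}a_j=s(a)\lambda_k\quad(k\text{ odd}),\qquad\sum_{j\in I_k}a_j=(1-s(a))\lambda_k\quad(k\text{ even}).
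$$

This set is compact and convex, lies in the unit ball, and contains the values of $\delta$.

Suppose that $d\succcurlyeq\delta$. We first show that $d\in C$ a.s. For each $\theta$ we have $\|d-\theta\|\leqslant\max_{a\in C}\|a-\theta\|$ a.s. The measures $P_\theta$ are equivalent, and both sides are continuous on the separable space $\ell^2$. So a.s. the inequality holds for all $\theta$ at once. Take $\theta=-rw$, square, and let $r\to\infty$. This gives $\langle d,w\rangle\leqslant\max_{a\in C}\langle a,w\rangle$ for all $w\in\ell^2$, whence $d\in C$. After changing $d$ on a null set, we may define the event $G=\{s(d)>\frac12\}$.

Fix a finitely supported $\vartheta$ with $\|\vartheta\|\leqslant1$, and a block $I_k$ beyond its support. For $j\in I_k$ put $\theta=\vartheta+\tau_ke_j$ and $q(a)=\|a-\theta\|^2-\|\theta\|^2$. For $a\in C$,

$$
-2-2\tau_ka_j\leqslant q(a)\leqslant3-2\tau_ka_j.
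$$

Thus $a_j=\lambda_k$ implies $q(a)\leqslant-9$, and $q(a)\leqslant-9$ implies $a_j\geqslant\frac7{12}\lambda_k$. From $d\succcurlyeq\delta$ we obtain

$$
P_\theta\big(d_j>\tfrac12\lambda_k\big)\geqslant P_\theta\big(q(d)\leqslant-9\big)\geqslant\tfrac12P_\theta(j_k=j).
$$

Now $dP_\theta/dP_\vartheta=\exp(\tau_kx_j-\frac12\tau_k^2)$, and $x_j\leqslant M_k$ with equality on $\{j_k=j\}$. Therefore

$$
E_\vartheta\big[1_{\{d_j>\lambda_k/2\}}\,e^{\tau_kM_k}\big]\geqslant\tfrac12E_\vartheta\big[1_{\{j_k=j\}}\,e^{\tau_kM_k}\big]. \tag{A2}
$$

The events $\{d_j>\lambda_k/2\}$, $j\in I_k$, are disjoint. They lie in $G$ if $k$ is odd and in its complement if $k$ is even. Also $M_k$ has the same law under $P_\vartheta$ as under $P_0$. Summing (A2) over $j\in I_k$ and using (A1), we find

$$
P_\vartheta(G)\geqslant\tfrac12-\tfrac1k\quad(k\text{ odd}),\qquad 1-P_\vartheta(G)\geqslant\tfrac12-\tfrac1k\quad(k\text{ even}).
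$$

Letting $k\to\infty$ gives $P_\vartheta(G)=\frac12$ for every finitely supported $\vartheta$ in the unit ball. By completeness of the finite-dimensional normal families, $P_0(G\mid x_1,\dots,x_n)=\frac12$ a.s. for every $n$. But these conditional probabilities converge a.s. to $1_G$, a contradiction. ∎

EXAMPLE 5. In Example 1, absolute continuity cannot be weakened to the absence of atoms, although the latter suffices in [9]. Take a single observation $Z\sim N(m,\sigma^2)$ with both parameters unknown. The canonical statistic $(Z,Z^2)$ is atomless but lies on a parabola. Let $A=\{-1,1\}$, with cost $|a-m|$, and let $\delta$ choose $1$ with probability $\frac13$ whatever the observation.

Suppose that $d\succcurlyeq\delta$, and let $\phi$ be the indicator of $\{d=1\}$. Then $E\phi(Z)\geqslant\frac13$ for $m>0$ and $E\phi(Z)\leqslant\frac13$ for $m<0$. By continuity, equality holds at $m=0$ for every $\sigma$. Completeness of $|Z|$ in this subfamily gives $\phi(z)+\phi(-z)=\frac23$ a.e., which is impossible. With two observations the theorem applies, by Example 2(b).

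EXAMPLE 6. In (1.1) the Euclidean norm cannot be replaced by an arbitrary norm while $A$ remains an arbitrary closed set. Observe $x\sim N_2(\theta,I)$. Let $A=\{a,-a\}$ with $a=(2,1)$, measure the error in the maximum norm, and let $\delta$ be a fair coin toss.

Suppose that $d\succcurlyeq\delta$, and consider the entire function $g(\theta)=P_\theta(d=a)-\frac12$. Near the origin, $\|\theta+a\|_\infty-\|\theta-a\|_\infty=2\theta_1$, so $\theta_1g(\theta)\geqslant0$ there. Near $(0,5)$ the action $a$ is strictly better, so $g\geqslant0$ there.

By completeness $g$ does not vanish identically. Write $g=\theta_1^kg_1$, where $g_1$ is entire and $g_1(0,\cdot)$ is not identically zero. The zeros of $g_1(0,\cdot)$ are isolated. The sign condition near the origin therefore forces $k$ to be odd, while the one near $(0,5)$ forces $k$ to be even. Hence no such $d$ exists.
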